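# An exact Ginzburg criterion for the $p$-adic effective spike model with concave firing rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $p$-adic Buice–Cowan theory [arXiv:2610.36400] predicts by power counting that a hierarchical network with couplings $\|x\|_p^{-N-\sigma}$ has upper critical dimension $2\sigma$. We prove a necessary and sufficient condition for mean-field behavior of the underlying Markov process, with no power law and no small parameter. The kernel is any positive, summable, radially nonincreasing function on the infinite discrete hierarchy. The firing rate is smooth, bounded, nondecreasing and concave, vanishes at the origin, and is not linear near it. If the Ginzburg integral of the bare kernel is finite, the critical avalanche-size tail is asymptotic to a constant times $s^{-1/2}$, and population, duration and density obey the mean-field laws. If the integral is infinite and there is a transition, these last three laws cannot all hold. For the exponential firing rate the $s^{-1/2}$ law itself then fails, so with power-law couplings it holds exactly when $N>2\sigma$.

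## I. Introduction

Cortical activity comes in bursts whose sizes follow a power law with exponent near $3/2$ [1], the value for a critical branching process. A network is not a branching process, because firing rates saturate. Buice and Cowan (B-C) studied the effect of saturation in a Markovian effective spike model [2].

Zúñiga-Galindo [3,4] placed this model on a $p$-adic hierarchy. For couplings of order $\|x\|_p^{-N-\sigma}$ he predicted mean-field behavior when $N>2\sigma$, logarithmic corrections when $N=2\sigma$, and new exponents when $N<2\sigma$. The evidence consists of power counting, simulations, and the one-loop integral
$$I_2(\mu)=\int_{\mathbb Z_p^N}\frac{d^N\xi}{(\mu+A_w(\xi))^2},$$
where $A_w$ is the symbol of the kernel $w$. For these kernels Ref. [3] proves that $I_2(0)<\infty$ exactly when $N>2\sigma$. The link between the integral and the process is left heuristic. Here we prove that link for a much larger class of kernels.

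*Rigorous results for related models.* The lace expansion gives mean-field exponents for high-dimensional or sufficiently spread-out contact processes and oriented percolation [5,6]. Sakai's hyperscaling inequalities exclude these exponents below four dimensions for finite-range models [7]. The value $2\sigma$ for Euclidean long-range spreading is a field-theoretic prediction [8]. Athreya and Swart studied survival of hierarchical contact processes [9].

The closest rigorous work is Hutchcroft's nonperturbative analysis of undirected hierarchical percolation with a power-law kernel, above, at and below its critical dimension $3\sigma$ [10]. It was later extended to $\mathbb Z^d$ [11]. These results do not cover the spike model, which is directed and, for a general firing rate, has no evident percolation representation.

*Results and comparison with the $p$-adic B-C theory.* Under hypotheses (W) and (F) below, Theorem 1 shows that the mean-field laws hold together if and only if $I_2(0)<\infty$. Unlike the triangle condition [12], this condition involves only the bare kernel, which need not be self-similar. It does not depend on the firing rate $f$. In particular it covers $f=\tanh$, which Ref. [3] associates with tricritical behavior because $f''(0)=0$.

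| | Refs. [3,4] | This paper |
|---|---|---|
| Method | power counting, simulation | proof for the Markov process |
| Kernel | asymptotically a power law | positive, summable, radially nonincreasing |
| Firing rate | analytic, $f''(0)<0$ | bounded, concave; $f''(0)=0$ allowed |
| Criterion | $N$ compared with $2\sigma$ | $I_2(0)<\infty$ |
| $N=2\sigma$ | corrections expected | the pure mean-field laws cannot all hold |

*Organization of the paper.* Sections II and III define the model and state the theorem. Section IV adds the levels of the hierarchy gradually. Sections V and VI prove sufficiency, and Sec. VII proves necessity. Section VIII lists open problems. The longer estimates are in the appendices.

*Mathematical format.* No path integral is used. The positive constants $c,C$ may depend on the model and on the constants in the hypotheses, but not on the scale or the configuration. The symbol $\asymp$ means that a ratio is bounded above and below by such constants.

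## II. $p$-adic preliminaries

The neurons form the group $\mathbb H=\mathbb Q_p^N/\mathbb Z_p^N$. It is the increasing union of the balls $\Lambda_k=p^{-k}\mathbb Z_p^N/\mathbb Z_p^N$, $k\ge0$, which have $V_k=p^{Nk}$ elements. Each $\Lambda_k$ is a copy of the finite network $G_k^N$ of Ref. [3]. We assume:

**(W)** The kernel equals $w_0$ at the origin and $w_k$ on $\Lambda_k\setminus\Lambda_{k-1}$, where $w_k\ge w_{k+1}>0$ for all $k\geq0$ and $\sum_xw(x)=1$.

Put $r_k=V_kw_k+\sum_{x\notin\Lambda_k}w(x)$. Then $r_0=1$, $r_k\downarrow0$ and $r_k-r_{k+1}=V_k(w_k-w_{k+1})$. For $r_{k+1}<r\le r_k$ write $\Lambda(r)=\Lambda_k$ and $V(r)=V_k$. The truncated kernels
$$w^r=\int_r^1\frac{1_{\Lambda(u)}}{V(u)}\,du\tag{1}$$
have mass $1-r$, are supported in $\Lambda(r)$, and increase to $w$ as $r\downarrow0$.

The symbol $A_w=1-\hat w$ equals $r_{k+1}$ on the sphere $\|\xi\|_p=p^{-k}$. Hence
$$I_2(0)=(1-p^{-N})\sum_{k\ge0}\frac1{V_kr_{k+1}^2}=2J(0)-1,\qquad J(r)=1+\int_r^1\frac{du}{u^3V(u)}.\tag{2}$$
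The second equality follows from $1/V(u)=(1-p^{-N})\sum_{k:\,r_{k+1}<u}1/V_k$. Since $V$ is nonincreasing,
$$\frac1{r^2V(r)}\le3\int_r^{2r}\frac{du}{u^3V(u)}\qquad(r\le\tfrac12).\tag{3}$$
Thus $I_2(0)<\infty$ implies $r^2V(r)\to\infty$ as $r\to0$.

## III. The effective spike model

### A. Dynamics and observables

A configuration $n$ has $n_x$ spikes at neuron $x$ and $|n|$ spikes in total. We write $e_x$ for a single spike at $x$. Each spike decays at rate $\alpha$, and neuron $x$ emits a spike at rate $f(s_x)$, where $s_x(n)=(w\star n)(x)$. We assume:

**(F)** $f\in C^2([0,\infty))$ is bounded, nondecreasing and concave, with $f(0)=0$, $f'(0)=1$ and $f'(s)<1$ for $s>0$.

The normalizations of $w$ and $f'(0)$ only fix the units of input and time. Examples are $\tanh s$ and the exponential rate simulated in Ref. [3],
$$f(s)=s_0(1-e^{-s/s_0}),\qquad s_0>0.\tag{4}$$

Let $\Delta(a,b)=f(a)+f(b)-f(a+b)\ge0$. There is $\kappa\in(0,1)$ such that
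$$1-f'(a)\le Ca,\qquad \Delta(a,b)\le Caf(b),\qquad \Delta(a,b)\ge\kappa f(b)\ \text{ if }a\ge w^{1/2}(0),\tag{5}$$
where $w^{1/2}$ is the kernel (1) with $r=1/2$. The first two bounds follow from smoothness when the arguments are at most $1$, and otherwise from $f'\geq 0$ and $\Delta\le\min(f(a),f(b))$. For the third, $\Delta$ is nondecreasing in $a$. For fixed $a>0$, the ratio $\Delta(a,b)/f(b)$ is continuous and positive, with positive limits at $b=0$ and $b=\infty$.

Unless stated otherwise, the process $X_t$ starts from $e_0$. Let $S$ be the total number of spikes and $T$ the extinction time, and put
$$G_t(x)=\mathbb EX_t(x),\qquad \mathcal N(t)=\mathbb E|X_t|,\qquad P(t)=\mathbb P(T>t).$$
The critical point is $\alpha_c=\inf\{\alpha>0:\mathbb ES<\infty\}$. Comparison with a branching process gives $\alpha_c\le1$.

Let $f_{\max}=\sup f$. The density $\rho(t)$ is the mean of $X_t(0)$ when the initial spike numbers are independent Poisson variables of mean $f_{\max}/\alpha$. It is defined as the increasing limit over the truncations (1).

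### B. The criterion

**Theorem 1 (Exact Ginzburg criterion).** *Assume (W) and (F).*

*(a) If $I_2(0)<\infty$, then $\alpha_c>0$. At $\alpha=\alpha_c$ there is $A\in(0,\infty)$ such that, as $s,t\to\infty$,*
$$\mathbb P(S>s)\sim As^{-1/2},\qquad \mathcal N(t)\asymp1,\qquad P(t)\asymp\rho(t)\asymp t^{-1}.$$
*Moreover $\mathbb E_{\alpha_c+\varepsilon}S\asymp\varepsilon^{-1}$ and $\mathbb P_{\alpha_c-\varepsilon}(S=\infty)\asymp\varepsilon$ as $\varepsilon\downarrow0$.*

*(b) If $I_2(0)=\infty$ and $\alpha_c>0$, then at $\alpha_c$ at least one of $\mathcal N(t)$, $tP(t)$ and $t\rho(t)$ is unbounded.*

*(c) In case (b), suppose also that $f$ has the form (4), or that $r^2V(r)\to\infty$. Then*
$$\limsup_{s\to\infty}\sqrt s\,\mathbb P_{\alpha_c}(S>s)=\infty,\qquad\limsup_{\varepsilon\downarrow0}\varepsilon\,\mathbb E_{\alpha_c+\varepsilon}S=\infty.$$

**Corollary.** *Assume (W), (F) and $w_k\asymp p^{-k(N+\sigma)}k^\zeta$, with $\sigma>0$ and $\zeta\in\mathbb R$. Then $\alpha_c>0$. Case (a) occurs exactly when $N>2\sigma$, or $N=2\sigma$ and $\zeta>1/2$. For the rate (4), these are exactly the cases in which $\mathbb P_{\alpha_c}(S>s)=O(s^{-1/2})$.*

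*Proof.* We have $r_k\asymp p^{-k\sigma}k^\zeta$, so Eq. (2) decides which case occurs. Since $f(s)\ge f(1)\min(s,1)$, the model dominates the contact process with infection rates $f(1)w$. By Theorem 1 of Ref. [9], a hierarchical contact process whose rates decay at most exponentially in the level survives for small recovery rates. Thus $\alpha_c>0$. ∎

### C. Comparison of processes

We construct the process from a Poisson family of marks. A mark has a neuron, a time, a height in $(0,\infty)$ with Lebesgue intensity, and an exponential lifetime. It becomes a spike if its height is below the current firing rate.

The process is increasing in the initial state, the kernel, any external input, the lifetimes and the set of marks. The truncated processes increase to the full one. We use the Harris–FKG inequality: square-integrable increasing functions of a Poisson process are nonnegatively correlated [13, Theorem 20.4].

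A process $Z$ evolves *in the background* $\eta\ge0$ if its birth rates are $f(\eta_x(t)+s_x(Z))-f(\eta_x(t))$, with marks independent of $\eta$. By concavity, $Z$ decreases when $\eta$ increases. In particular it is dominated by the free process $Z^0$, which is independent of $\eta$. If $X$ starts from $n$, and $Z$ starts from $n'$ in the background of the total input of $X$, then $X+Z$ is the model started from $n+n'$.

Write $D_xg(n)=g(n+e_x)-g(n)$. We say that $g$ has *diminishing returns* if every $D_xg$ is nonnegative and nonincreasing in $n$. Put $Y_t=\int_0^t|X_u|du$ and $Y=Y_\infty$. The decomposition above shows that $\mathbb E_nX_t(x)$, $\mathbb E_nY$ and $\mathbb E_n(1-e^{-jY})$ have diminishing returns. This is a continuous-time analogue of the submodularity theorem of Mossel and Roch [14]. The decomposition also gives
$$\mathcal N(t+u)\le\mathcal N(t)\mathcal N(u),\qquad \mathbb P_n(T>t)\le|n|P(t).$$

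The generator is $\mathcal L=\mathsf B-\alpha\mathsf K$, where
$$\mathsf Bg=\sum_xf(s_x)D_xg(n),\qquad\mathsf Kg=\sum_xn_xD_xg(n-e_x).$$
If $g$ has diminishing returns and $g(0)=0$, adding the spikes one at a time shows that $\mathsf Kg\le g$. Boundedness of $f$ gives, with or without input,
$$q'\le2f_{\max}\mathbb EX_t(x)-2\alpha q\qquad\text{for }q(t)=\mathbb E[X_t(x)(X_t(x)-1)].\tag{6}$$

Finally, $\alpha Y$ is the sum of the first $S$ terms of a sequence of independent standard exponential variables. Hence $\mathbb ES=\alpha\mathbb EY$. For every $\delta>0$, the tails of $S$ and $\alpha Y$ at $s$ bound each other after replacing $s$ by $(1\pm\delta)s$, up to exponentially small errors. We may therefore study $Y$ in place of $S$.

## IV. The hierarchy, level by level

Following the idea of Ref. [10], we switch on the levels continuously and track the moments. For the kernel $w^r$, $r>0$, put
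$$h(n)=\mathbb E_nY,\quad h_2(n)=\mathbb E_nY^2,\quad\chi=h(e_0),\quad m_k=\mathbb EY^k,\quad F(j)=\mathbb E(1-e^{-jY}).$$
A subscript $r$ is added when needed, with $r=0$ for the full model. Note that $|n|/\alpha\le h(n)\le\chi|n|$.

A truncated process lives on finitely many neurons with bounded birth rates. Its moments are therefore finite and locally Lipschitz in $(r,\alpha)$. We repeatedly use Dynkin's formula in the following form. When birth rates are changed, an expectation changes by the expected time integral of the rate differences, multiplied by the increments $D_x$ of the original conditional expectation.

**Lemma 1 (Moments).** *For $r>0$ and $\alpha\le2$,*
$$\operatorname{Var}_nY\le3\chi^2h(n),\qquad m_2\le C\chi^3,\qquad m_3\le C\chi^2m_2,\qquad D_xh_2\le C(h+\chi^2)D_xh,$$
$$\frac{m_2-\chi^2}{2\alpha\chi}\le-\partial_\alpha\chi\le\chi^2,\qquad-\partial_\alpha\mathcal N(t)\le t\mathcal N(t).\tag{7}$$

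**Lemma 2 (Flow).** *For $\alpha\le2$ and almost every $r$, with $V=V(r)$,*
$$0\le\chi^2+\partial_r\chi\le C\chi m_2/V,\qquad 0\le3\chi m_2+\partial_rm_2\le C\chi^3m_2/V,\tag{8}$$
$$0\le F\partial_jF+\partial_rF\le CF^2/(j^2V),\tag{9}$$
$$-\partial_r\chi\ge\chi\,\mathbb E\int_0^\infty|X_t|\,\big(1-Ch(X_t)/V\big)_+dt,\tag{10}$$
$$-\partial_rG_t(x)\le V^{-1}\int_0^t\mathcal N(u)\mathcal N(t-u)\,du.\tag{11}$$

Both lemmas are proved in Appendix A. Their constants depend only on $f$.

By Eqs. (7) and (8), $1/\chi$ is $1$-Lipschitz in $\alpha$ and in $r$. If $\alpha_c>0$, it follows that $\chi_0(\alpha_c)=\infty$ and
$$\chi_0(\alpha_c+\varepsilon)\ge1/\varepsilon\quad(\varepsilon\le1),\qquad\chi_r(\alpha_c)\ge1/r,\qquad\mathcal N_0(t)\ge1\ \text{ at }\alpha_c.\tag{12}$$
The last bound holds because otherwise submultiplicativity would make $\chi_0$ finite.

**Lemma 3.** *If $r^2V(r)\to\infty$, then $\alpha_c>0$ and $r\chi_r\to1$ at $\alpha_c$. If $I_2(0)<\infty$, then also $r^3m_2\to v$ for some $v\in(0,\infty)$.*

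*Proof.* The function $y(r)=1/\chi_r$ satisfies $y'\ge1-C/(Vy^2)$. Given $\delta\in(0,1)$, choose $r_\delta$ so that $C<\delta(1-\delta)^2r^2V(r)$ for $r\le r_\delta$.

Let $\alpha_c<\alpha\le2$. Then $y(r)-(1-\delta)r$ is positive near $0$, and it is nondecreasing on $(0,r_\delta]$ as long as it stays positive. So it is positive on that whole interval. Since $y\le\alpha$, we get $\alpha_c\ge(1-\delta)r_\delta$. Letting $\alpha\downarrow\alpha_c$ and using Eq. (12) gives $r\chi_r\to1$.

By Eq. (8),
$$|\partial_r\log(m_2/\chi^3)|\le C\chi^3/V\le C/(r^3V(r)).$$
This is integrable at $0$ when $I_2(0)<\infty$. ∎

## V. Avalanches

### A. Relations valid for every kernel

**Lemma 4.** *Let $\alpha_c>0$. The two bounds*
$$\mathbb P_{\alpha_c}(S>s)\le Cs^{-1/2}\quad(s>0),\qquad\chi_0(\alpha_c+\varepsilon)\le C/\varepsilon\quad(0<\varepsilon\le1)\tag{13}$$
*are equivalent. They imply $\mathbb P_{\alpha_c-\varepsilon}(S=\infty)\le C\varepsilon$ and, at $\alpha_c$,*
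$$\mathcal N(t)\le C,\qquad P(t)\le C/t.\tag{14}$$

*Proof.* Assume the first bound. For $r>0$ and $\alpha\in[\alpha_c,2]$ we have $\chi\le C\sqrt s+m_2/s$ for every $s$. Taking $s=c\chi^2$ gives $m_2\ge c\chi^3$. By Eq. (7), $\partial_\alpha(1/\chi)\ge c$ whenever $\chi\ge C$. Integrating and letting $r\to0$ gives the second bound.

For the converse we use the relative-entropy method of Refs. [15,16]. At $\alpha_c$, let $\mathbb P^\beta$ be the law with all birth rates multiplied by $\beta$. A time change shows that $\mathbb E^\beta S\le C/(1-\beta)$ for $\frac12\le\beta<1$.

Take $1\le\beta'\le2$ and stop the process at the $m$th birth. The relative entropy of the stopped law $\mathbb P^\beta$ with respect to $\mathbb P^{\beta'}$ is the mean number of births times $\beta'/\beta-1-\log(\beta'/\beta)$. Relative entropy bounds $(\sqrt{\mathbb P^\beta(E)}-\sqrt{\mathbb P^{\beta'}(E)})^2$ for every event $E$ of the stopped process. Hence
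$$\mathbb P^{\beta'}(S>m)\le C\,\mathbb E^\beta S\,\big[m^{-1}+(\beta'-\beta)^2\big].\tag{15}$$
The choice $\beta'=1$, $\beta=1-m^{-1/2}$ gives the first bound in (13). The choice $\beta'=\alpha_c/(\alpha_c-\varepsilon)$, $\beta=1-\varepsilon$, $m\to\infty$ gives the survival bound.

For $t\ge1$, submultiplicativity and Eq. (7) give
$$t\sqrt{\mathcal N(t)}\le\int_0^t\sqrt{\mathcal N(u)\mathcal N(t-u)}\,du\le\int_0^t\mathcal N(u)\,du\le e\,\chi_0(\alpha_c+1/t)\le Ct.$$

For the duration we use the argument of Kozma and Nachmias [17]. If $T>3t$ and $Y<\delta t^2$, then $0<|X_u|\le\delta t$ at some time $u\in[t,2t]$. Stopping at the first such time gives
$$P(3t)\le C/(t\sqrt\delta)+\delta tP(t)^2.$$
Take $\delta=1/(6M)$ with $M$ large. Then $tP(t)\le M$ implies $3tP(3t)\le M$. The bound is trivial for $t\le M$, so it holds for all $t$. ∎

### B. The size law

Assume $I_2(0)<\infty$ and $\alpha=\alpha_c$. We show that
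$$F_0(j)\sim\sqrt{2j/v}\qquad(j\downarrow0).\tag{16}$$
Fix $a>0$ and a large $L$. Put $r=L\sqrt j$ and
$$q(u)=F_u(j+ua\sqrt j)-a\sqrt j,\qquad0<u\le r.$$
Then $q(0+)=F_0(j)-a\sqrt j$. We have $F_r(z)=\chi z-m_2z^2/2+O(m_3z^3)$, so Lemmas 1 and 3 give
$$\frac{q(r)}{\sqrt j}=\frac{1-va^2/2}{L}+O(L^{-2})+o(1)\qquad(j\downarrow0).$$
By Eq. (9), $q'=-q\,\partial_jF+\mathcal E(u)$ with $\mathcal E\ge0$.

If $a^2>2/v$, then $q(r)<0$ for large $L$ and small $j$. Solving the linear equation backward gives $q(0+)\le0$. This is the upper bound in (16).

That upper bound and Eq. (9) give $\mathcal E(u)\le C_{L,a}/(jV(r))$. Since $r^2V(r)\to\infty$, we get $\int_0^r\mathcal E=o(\sqrt j)$. If $a^2<2/v$, then $q(r)>\int_0^r\mathcal E$ for large $L$ and small $j$. Because $\partial_jF\geq0$, solving backward now gives $q(0+)\ge0$. This proves (16).

Karamata's theorem states that $\mathbb E(1-e^{-jY})\sim a\sqrt j$ is equivalent to $\mathbb P(Y>s)\sim a/\sqrt{\pi s}$ [18, Corollary 8.1.7]. Therefore
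$$\mathbb P(S>s)\sim\sqrt{2\alpha_c/(\pi v)}\;s^{-1/2}.$$
Lemma 4 and Eq. (12) now give the claims about $\mathbb ES$ and $\mathcal N$, and the upper bounds on duration and survival.

### C. Duration and the active phase

Whenever $\alpha_c>0$, the critical functions $h_r/\chi_r$ converge pointwise, along a sequence $r\to0$, to a function $H$. It is translation invariant, has diminishing returns, and satisfies $H(0)=0$ and $H(e_0)=1$. The truncated generator maps $h_r$ to $-|n|$, so dominated convergence gives $\mathcal LH=0$.

Thus $H(X_t)$ is a martingale with jumps at most $1$. Since $\mathsf BH=\alpha\mathsf KH$,
$$\mathbb E_nH(X_t)^2\le H(n)^2+2\int_0^t\mathbb E_n\mathsf BH(X_u)\,du,\qquad\mathsf BH(n)\le|n|.\tag{17}$$
Under (14), it follows that $1\le P(t)\,\mathbb EH(X_t)^2\le P(t)(1+Ct)$. This is the lower bound on the duration.

For survival we adapt the integration of Aizenman and Barsky [19]. In a truncated model let $g(n)=\mathbb E_n(1-e^{-jY})$. Then $D_xg\le F$ and $\mathcal Lg\le0$. The quadratic variation of the martingale $e^{-jY_t}(1-g(X_t))$ gives
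$$2F(j)-F(2j)-F(j)^2=\operatorname{Var}e^{-jY}\le2\alpha F\,\mathbb E\!\int e^{-jY_t}\mathsf Kg(X_t)\,dt=-2\alpha F\partial_\alpha F.$$
Since $2-x\ge\log(2/x)$ on $[1,2]$, for $\alpha\le1$ we obtain
$$-2\partial_\alpha F(j)\ge\log\frac{2F(j)}{F(2j)}-F(j).$$
Integrate over $[\alpha_c-\varepsilon,\alpha_c]$, let $r\to0$, and average over $j=2^{-1},\dots,2^{-m}$. The logarithms telescope, and $F_0(2^{-m})\ge c2^{-m/2}$ by (16). Letting $m\to\infty$, the probability $P_\infty=\mathbb P_{\alpha_c-\varepsilon}(S=\infty)$ satisfies $2P_\infty\ge\varepsilon(\frac12\log2-P_\infty)$. Hence $P_\infty\ge c\varepsilon$.

## VI. Saturation by a weak background

In this section $\alpha=\alpha_c>0$, and we assume
$$\mathcal N(t)\le C,\qquad P(t)\le C/t,\qquad\chi_r\le C/r.\tag{18}$$
We have shown that these bounds hold when $I_2(0)<\infty$.

### A. Propagator and linear response

By (18), $\mathcal N_r\le\frac12$ at some time of order $1/r$. Submultiplicativity and Eq. (11) give
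$$\mathcal N_r(t)\le Ce^{-crt},\qquad\mathcal N(t)-\mathcal N_r(t)\le Crt.\tag{19}$$
Integrating Eq. (11) in $r$ also gives
$$\bar G(t):=\sup_xG_t(x)\le e^{-\alpha t}+C\int_0^1\frac{te^{-crt}}{V(r)}\,dr.$$
Together with Eq. (3), this yields
$$\int_0^\tau t\,\bar G(t)\,dt\le C+C\int_0^1\frac{\min(\tau,1/r)^3}{V(r)}\,dr\le CJ(1/\tau)\qquad(\tau\ge2).\tag{20}$$

Let $Z$ start from one spike, with kernel $w^r$, in a background $\eta$. By (5), its birth rate at $x$ is reduced by at most $C\eta_xs_x(Z^0)$. As $Z^0$ is independent of $\eta$, Dynkin's formula gives
$$\mathbb E|Z_t|\ge\mathcal N_r(t)-Ct\sup_{x,\,u\le t}\mathbb E\eta_x(u).\tag{21}$$

Let $W$ be the process on $\Lambda(r)$ with kernel $w^r$ and rates $f(I+s_x)$, started empty. Put $\eta=I+w^r\star W$. Let $Z^{(u)}$ be the family of one spike inserted at the origin at time $u$, in this background. Dynkin's formula and translation invariance give
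$$\partial_I\mathbb EW_t(0)=\int_0^t\mathbb E\big[f'(\eta_0(u))\,|Z^{(u)}_t|\big]\,du.\tag{22}$$

### B. The loss caused by the background

Fix $\tau\ge2$ and $r\le\frac12$, and let $U_t(x)=1\{W_t(x)\ge1\}$. Let $Z^\theta$ start from $n$, with kernel $w$ or $w^r$ and with marks independent of $W$. Its birth rates are multiplied by $1-\theta U_t(x)$ for $t\le\tau$. By (5), if $\theta\le\kappa$, then $Z^\theta$ dominates the process started from $n$ in any background that is at least $w^r\star W$ on $[0,\tau]$.

**Lemma 5.** *Assume (18). There is $c_0>0$ with the following property. Suppose that $r\tau\le c_0$ and $I\tau^2\le c_0$. Let $g$ have diminishing returns, with $D_xg\le1$, and suppose that*
$$\mathbb E\int_0^\tau\sum_{x\in\Lambda(r)}f(s_x(Z^0_t))D_xg(Z^0_t)\,dt\ge\nu|n|\tau\tag{23}$$
*for some $\nu\in(0,1]$. Then for some $\theta\in(0,\kappa]$,*
$$\ell:=\theta\,\mathbb E\int_0^\tau\sum_xU_t(x)f(s_x(Z^\theta_t))D_xg(Z^\theta_t)\,dt\ge c(\nu)\frac{|n|I\tau^2}{J(1/\tau)}.\tag{24}$$

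The proof is in Appendix B.

### C. Decay of the density

Assume $I_2(0)<\infty$, so that $J$ is bounded.

*Lower bound.* Start a truncated model from independent Poisson variables of mean $\lambda$. Its mean input is at most $C\lambda$ at all times. The derivative of its density in $\lambda$ is the mean population of one extra spike in this background. By (21), this is at least $\mathcal N_r(t)-C\lambda t$. Integrating up to $\lambda=c/t$ and letting $r\to0$ gives $\rho(t)\ge c/t$.

*Response to a constant input.* Apply Lemma 5 with kernel $w^r$, $n=e_0$, $g=h_r/\chi_r$ and $\tau=c_1/r$, where $c_1$ is small. We first check (23). We have $\mathbb Eg(Z^0_\tau)\ge1-Cr\tau\ge\frac12$, and hence
$$\mathbb Eg(Z^0_\tau)^2\ge1/(4P(\tau))\ge c\tau.$$
The martingale $g(Z^0_t)+\chi_r^{-1}\int_0^t|Z^0_u|du$ has quadratic variation rate at most $2\mathsf Bg+|Z^0_t|/\chi_r$. The last term has expected time integral at most $1$. So (23) holds for small $r$, with $\nu$ independent of $r$.

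Take $I=c_0/\tau^2=:c_2r^2$. By Dynkin's formula and (24),
$$\mathbb E\int_0^\infty|Z_t^\theta|\,dt=\chi_r(1-\ell)\le\chi_r(1-2c_3)$$
for some $c_3>0$. For any larger input, the background in (22) after time $u$ dominates that of a copy of this $W$ restarted empty at time $u$. So the derivative (22) is at most $\chi_r(1-2c_3)$ when $I\ge c_2r^2$, and it is always at most $\chi_r$. Therefore
$$\sup_t\mathbb EW_t(0)\le(1-c_3)\chi_rI\qquad\text{for }I\ge2c_2r^2.\tag{25}$$

*Upper bound.* The initial law defining $\rho$ is stationary for the dominating process in which all neurons fire at rate $f_{\max}$. Hence $\rho$ is nonincreasing. Suppose that $\rho(t)\le R$, and put $I=rR$.

Let $X$ be the model with this initial law and kernel $w^{r'}$, where $0<r'<r$. After time $t$, compare it with the model with kernel $w^r$ and constant input $I$. Write $s=w^r\star X$ and $\eta=(w^{r'}-w^r)\star X$, so that $\mathbb E\eta_x\le I$. By concavity, the integrand of Dynkin's formula at $x$ is at most
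$$\mathbb E\big[(\eta_x-I)\,f'(s_x+I)\,D_xg(X)\big],$$
where $g$ is the expected final occupation of the origin in the comparison model.

The first factor is increasing in the marks, among which we count the initial spikes, and it has nonpositive mean. The product of the other two is nonnegative and decreasing. By Harris–FKG the expectation is nonpositive.

The comparison model is dominated by $W$ plus a free process started from $X_t$. Letting $r'\to0$ and using (19) and (25), we obtain
$$\rho(t+L/r)\le\big[(1-c_3)r\chi_r+Ce^{-cL}\big]R\qquad\text{if }R\ge2c_2r.$$
Choose $L$ large and $r=\min(r_*,R/(2c_2))$ with $r_*$ small. By Lemma 3 the bracket is at most $1-c_3/2$. Thus a bound $R$ improves by a fixed factor in time $C/R$, and $\rho(t)\le C/t$. This completes the proof of Theorem 1(a).

## VII. Necessity of the criterion

A survival probability of order $1/t$ forces two sibling families to coexist for long times. We show that each scale reduces this coexistence, and that the reductions are not summable when $I_2(0)=\infty$. Improving a tree-graph bound [12] by accumulating small gains over many scales is an idea from Refs. [20] and [10].

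**Proposition 1.** *If $\alpha_c>0$, the bounds (18) hold, and $r^2V(r)\ge c$ on $(0,1]$, then $I_2(0)<\infty$.*

*Proof.* Let $X$ start from $e_0$, and let $Z$ start from $e_y$ in the background $w\star X$. Put
$$R_y(t)=\mathbb E[H(X_t)H(Z_t)]\le1.$$
From any state the pair is dominated by two independent free processes, so $H(X_t)H(Z_t)$ is a supermartingale.

*Step 1: a tree bound.* We claim that
$$\mathbb EH(X_t)^2\le1+2\int_0^t\mathcal N(u)\sum_yw(y)R_y(t-u)\,du.\tag{26}$$

Keep the spikes in a list, with positions $x_1,x_2,\dots$. Let spike $i$ give birth at $z$ at rate
$$f\Big(\sum_{k\le i}w(z-x_k)\Big)-f\Big(\sum_{k<i}w(z-x_k)\Big)\le w(z-x_i),$$
and insert each child directly after its parent. The rates telescope, so this is the spike model. The family that a spike generates from a given time onward is an interval of the list. It evolves in the background of everything before it.

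At time $t$, give each spike the increment of $H$ obtained by adding it to its predecessors. These weights lie in $[0,1]$ and sum to $H(X_t)$. By diminishing returns, the weight of a family is at most $H$ of that family.

Expand $H(X_t)^2$ in these weights. The diagonal has mean at most $1$. Any two distinct spikes are separated by a birth: one belongs to the family of the child, and the other to the later family of the parent. It remains to show that these two families are dominated by a translate of $(X,Z)$.

Let $X'$ be the family of the parent, and let $X''$ be everything before it. At each neuron, assign the lowest mark heights to $X'$ and the next ones to $X''$, in intervals whose lengths are their birth rates. Let $X$ be the free process of the parent on the same marks. Then $X'\le X\le X'+X''$. So the parent's family is smaller than $X$, and the child's background is larger than $w\star X$. This proves (26).

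The left side of (26) is at least $1/P(t)\ge ct$. If every $R_y$ tended to $0$, the right side would be $o(t)$. We can therefore fix $y$ such that $R(t):=R_y(t)\ge R_*>0$ for all $t$.

*Step 2: typical states.* We choose constants $\delta$, $L$ and $\varepsilon$, in that order. For large $t$ put $r=\varepsilon/t$ and $\tau=Lt$, so that $y\in\Lambda(r)$. Let $|n|_{\rm out}$ be the number of spikes outside $\Lambda(r)$, and put $\|n\|=|n|+|n|_{\rm out}/\varepsilon$. Call $n$ *good* if
$$H(n)\ge\delta t\qquad\text{and}\qquad\|n\|\le t/\delta.$$

By (19), $\mathbb E\|X_t\|$ and $\mathbb E\|Z_t^0\|$ are bounded uniformly in $\varepsilon$. We use $Z\le Z^0$ and the independence of $X$ and $Z^0$. Failure of the first condition, for either process, contributes at most $\delta tP(t)\le C\delta$ to $R(t)$. Failure of the second contributes at most $(Ct)^{1/2}(C\delta/t)^{1/2}$, by Eq. (17) and the Cauchy–Schwarz and Markov inequalities. Fix $\delta$ so that good pairs contribute at least $R_*/2$.

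Now condition on a good pair $(X_t,Z_t)=(n',n)$, and restart time at $0$.

*Step 3: the second family satisfies (23).* Cauchy–Schwarz gives $\mathbb E_nH(Z^0_\tau)^2\ge c\tau H(n)^2/|n|$. Choose $L$ so that $c\tau/|n|\ge2$ for all good $n$. Since $H(n)\ge\delta^2|n|$, Eq. (17) gives
$$\int_0^\tau\mathbb E_n\mathsf BH(Z^0_u)\,du\ge c\delta^4|n|\tau.$$
The birth rate outside $\Lambda(r)$ is at most $|Z^0_u|_{\rm out}+r|Z^0_u|$. By (19), its contribution to the integral is at most
$$C\tau\big(|n|_{\rm out}+r\tau|n|\big)\le C\varepsilon(\delta^{-2}+L)|n|\tau.$$
For small $\varepsilon$, (23) therefore holds with $g=H$ and with $\nu$ independent of $t$.

*Step 4: the first family supplies a background.* Let $X^r\le X$ be the truncated process started from the part of $n'$ in $\Lambda(r)$. Then $H(X^r_u)$ is a supermartingale, with drift at least $-r|X^r_u|$. For small $\varepsilon$,
$$\mathbb EH(X^r_\tau)\ge\delta t-C\varepsilon(1+L)t/\delta\ge3\delta t/4.$$
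Let $E$ be the event that $H(X_u^r)\ge\delta t/2$ for all $u\le\tau$. Optional stopping gives $\mathbb E[H(X^r_\tau)1_E]\ge\delta t/4$.

On $E$ we have $|X^r_u|\ge\delta t/2$. The part $w^{r/2}-w^r$ of the kernel then supplies an input of at least $\delta\varepsilon/(4V(r/2))$ throughout $\Lambda(r)$. Take $I=c_4/V(r/2)$ with $c_4\le\delta\varepsilon/4$. Since $r^2V(r)\ge c$, a small $c_4$ ensures $I\tau^2\le c_0$. We also have $r\tau=\varepsilon L\le c_0$ for small $\varepsilon$.

Build $W$ from the marks of $X$. On $E$ we have $X\ge W$ up to time $\tau$, and hence $Z\le Z^\theta$, with $\theta$ from Lemma 5.

*Step 5: the loss at one scale.* Put $\ell(W)=H(n)-\mathbb E[H(Z^\theta_\tau)\mid W]$. It is nonnegative and increasing in the marks of $X$. By Dynkin's formula its mean is the quantity $\ell$ in (24). Harris–FKG gives
$$H(n')H(n)-\mathbb E[H(X_\tau)H(Z_\tau)]\ge\mathbb E\big[H(X^r_\tau)1_E\,\ell(W)\big]\ge\frac{\delta t}4\,\ell.$$
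We have $t|n|\ge\delta H(n')H(n)$. Averaging over good pairs, and using the supermartingale property for the others, we obtain
$$R(t)-R((1+L)t)\ge\frac c{r^2V(r/2)\,J(1/\tau)}.\tag{27}$$

*Step 6: summation over scales.* Let $t_i=(1+L)^i$ and $J_i=J(\varepsilon/(2t_i))$. At $t=t_i$ we have $J(1/\tau)\le J_{i+1}$ and $J_{i+1}-J_i\le C/(r^2V(r/2))$. The left sides of (27) are summable, so
$$\sum_i\frac{J_{i+1}-J_i}{J_{i+1}}<\infty.$$
The terms with $m\le i<k$ sum to at least $1-J_m/J_k$. Hence the sequence $J_i$ is bounded, and $I_2(0)<\infty$. ∎

**Lemma 6.** *Let $\alpha_c>0$ and assume (14). Suppose that one of the following holds:*

1. *$\rho(t)\le C/t$ at $\alpha_c$;*
2. *$f$ has the form (4), and (13) holds;*
3. *$r^2V(r)\to\infty$.*

*Then $\chi_r(\alpha_c)\le C/r$ and $r^2V(r)\ge c$.*

*Proof.* Case 3 follows from Lemma 3. In the other two cases we first prove
$$\chi_r\le C\sqrt{V(r)}.\tag{28}$$
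Case 2 is treated in Appendix C. In case 1 we use a hyperscaling bound of the kind in Ref. [7]. Consider the spikes born in $(t,2t]$ that are alive at time $2t$. They are absent if $T\le t$. They are always dominated by a Poisson field of mean $f_{\max}/\alpha$ that is independent of the event $\{T>t\}$. The older spikes have mean number at most $Ce^{-\alpha t}$. Hence
$$G_{3t}(x)\le P(t)\rho(t)+Ce^{-\alpha t}\le C/t^2.$$
Thus $\mathcal N_r(t)\le C\min(1,V(r)/t^2)$, which gives (28).

Equations (12) and (28) give $r^2V(r)\ge c$. Next, the martingale $Y_t+h(X_t)$ shows that
$$\mathbb Eh(X_t)\ge\chi-Ct,\qquad\mathbb Eh(X_t)^2\le\chi^2(1+Ct).$$
Use $\chi|n|\ge h(n)$ in Eq. (10), and then (28). For small $r$ this gives
$$-\partial_r\chi\ge\int_0^{c\chi}\Big(\mathbb Eh(X_t)-\frac CV\mathbb Eh(X_t)^2\Big)dt\ge c'\chi^2.$$
Integration gives $1/\chi_r\ge c'r$ for small $r$. Monotonicity covers the remaining values. ∎

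*Proof of Theorem 1(b) and (c).* If all three functions in (b) are bounded, case 1 of Lemma 6 applies. If either upper limit in (c) is finite, Lemma 4 gives (13) and (14), so case 2 or case 3 applies. In each case Proposition 1 gives $I_2(0)<\infty$, a contradiction. ∎

## VIII. Discussion and open problems

*Log-periodicity.* Reference [3] asks for the size of log-periodic terms in avalanche statistics. When $I_2(0)<\infty$, the leading amplitude of the size tail is a constant. Any log-periodic modulation of that tail is then of lower order.

*Limitations.* Hypothesis (W) includes a self-coupling, which the simulations of Ref. [3] omit. Hypothesis (F) excludes firing rates with a convex part. Parts (b) and (c) prove unboundedness but give no rate, so they do not determine the exponents for $N<2\sigma$ or the corrections at $N=2\sigma$.

*Open technical tasks.*

1. Prove part (c) for every $f$ satisfying (F). By Sec. VII, it is enough to derive (28) from (13).
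2. Prove that the stationary density in the active phase is of order $\alpha_c-\alpha$ when $I_2(0)<\infty$.

## Appendix A: Moment and flow estimates

*Proof of Lemma 1.* The martingale $M_t=Y_t+h(X_t)$ converges to $Y$. Its jumps are at most $\chi$ and occur at rate at most $3|X_t|$. This gives the variance bound. Since $\chi\ge\frac12$, it also gives $m_2\le C\chi^3$.

Apply Dynkin's formula to $M^3$ and use $\mathbb E\int|X_t|M_tdt=m_2$. We get
$$m_3\le\chi^3+3\chi^2\,\mathbb E\int|X_t|(3M_t+\chi)\,dt\le C\chi^2m_2.$$

We have $-\partial_\alpha\chi=\mathbb E\int\mathsf Kh(X_t)dt$. This is at most $\chi^2$, because $\mathsf Kh\le h\le\chi|n|$. The same argument with $\mathbb E_n|X_{t-u}|$ in place of $h$ gives the bound on $\partial_\alpha\mathcal N$. Since $\mathcal Lh=-|n|$, we have $\mathsf Bh\le\alpha\mathsf Kh$, and therefore
$$\operatorname{Var}Y\le\chi\,\mathbb E\int(\mathsf Bh+\alpha\mathsf Kh)\,dt\le-2\alpha\chi\,\partial_\alpha\chi.$$
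This is an analogue of the Durrett–Nguyen inequality [21].

To bound $D_xh_2(n)$, let $X$ start from $n$, and let $Z$ start from $e_x$ in its background. Let $Y^+$ and $Y^Z$ be the time integrals of $|X+Z|$ and $|Z|$. The associated martingales have the same jumps as $h(X+Z)$ and $h(X+Z)-h(X)$.

At a jump of $X$, the product of the two increments is nonpositive, by diminishing returns. At a jump of $Z$ it is at most $\chi^2$. Hence $\operatorname{Cov}(Y^+,Y^Z)\le3\chi^2D_xh(n)$, and
$$D_xh_2(n)\le2\,\mathbb E[Y^+Y^Z]\le2\big(h(n)+\chi+3\chi^2\big)D_xh(n).\qquad∎$$

*Proof of Lemma 2.* Let $\varphi(z)$ be $z$, $z^2$ or $1-e^{-jz}$, and put $Q(z,n)=\mathbb E_n\varphi(z+Y)$. Since $-\partial_rw^r=1_{\Lambda(r)}/V$,
$$-\partial_r\mathbb E\varphi(Y)=\mathbb E\int_0^\infty\frac{|X_t|}V\sum_{y\in\Lambda(r)}f'(s_y)\,D_yQ(Y_t,X_t)\,dt.\tag{A1}$$
The same formula for $G_t(x)$, whose increments at time $u$ are at most $G_{t-u}(x-y)$, gives (11).

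Let $X$ and $X'$ be independent, started from $n$ and $e_y$. Their sum has birth rates exceeding those of the model by $\Delta(s_x(X),s_x(X'))$. Thus
$$\mathbb E\varphi(z+Y+Y')-Q(z,n+e_y)=\mathbb E\int\sum_x\Delta\big(s_x(X_t),s_x(X'_t)\big)\,D_xQ(z+Y_t+Y'_t,X_t+X'_t)\,dt.\tag{A2}$$
Let $\Gamma(z,n)\ge0$ be the sum of (A2) over $y\in\Lambda(r)$, and put $\Theta(z,n)=\mathbb E\varphi(z+Y+Y')-Q(z,n)$. By (5),
$$0\le\Theta-\frac1V\sum_yf'(s_y)D_yQ\le\frac{C|n|\Theta+\Gamma}V.\tag{A3}$$
Replacing the average in (A1) by $\Theta$ gives $\mathbb E[Y(\varphi(Y+Y')-\varphi(Y))]$. For the three choices of $\varphi$ this equals $\chi^2$, $3\chi m_2$ and $F\partial_jF$. It remains to bound the right side of (A3).

*The case $\varphi(z)=z$.* In (A2), use $\Delta\le Cs_x(X)f(s_x(X'))$ and $D_xh(X+X')\le D_xh(X')$. By translation invariance, for every $x$,
$$\sum_y\mathbb E_{e_y}\big[f(s_x(X_t'))D_xh(X'_t)\big]=\mathbb E_{e_0}\mathsf Bh(X'_t)\le\alpha\,\mathbb E_{e_0}h(X'_t)\le\alpha\chi.$$
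Also $\sum_xs_x(X)\le|X|$. Hence $C|n|\Theta+\Gamma\le C\chi h(n)$. This gives (10), because the average in (A1) is nonnegative. It gives the first bound in (8), because $\mathbb E\int|X_t|h(X_t)dt=m_2/2$.

*The case $\varphi(z)=z^2$.* By Lemma 1, the increment in (A2) is at most
$$C(z+M_t+M'_t+\chi^2)\,D_xh(X'_t),$$
where $M'$ is the martingale of $X'$. We proceed as before, using also
$$\mathbb E[M'_t\,\mathsf Bh(X'_t)]\le\alpha m_2,\qquad\mathbb E_n\int|X_t|M_t\,dt=h_2(n)\le h(n)^2+3\chi^2h(n).$$
Since $\Theta=2(z+h(n))\chi+m_2$, we find
$$C|n|\Theta+\Gamma\le C\chi h(n)\big(z+h(n)+\chi^2\big).$$
Because $h(X_t)\le M_t$, the error in (A1) is at most $C\chi(m_3+\chi^2m_2)/V$. Lemma 1 gives the second bound in (8).

*The case $\varphi(z)=1-e^{-jz}$.* Put $g=Q(0,\cdot)$, so that $D_xQ=e^{-jz}D_xg$. We have $\mathbb E\mathsf Bg(X'_t)\le\alpha F$ and $\int e^{-jY_t}|X_t|dt\le1/j$. The same argument gives $\Gamma\le Ce^{-jz}F/j$.

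The lifetimes of the initial spikes give $1-g(n)\le(1+j/\alpha)^{-|n|}$. Hence
$$|n|\Theta=e^{-jz}|n|(1-g(n))F\le\alpha e^{-jz}F/j.$$
Finally $\mathbb E\int|X_t|e^{-jY_t}dt=F/j$, which gives (9). ∎

## Appendix B: Proof of Lemma 5

*One-point function.* Equation (22) gives $\mathbb EW_t(x)\le CIt$, so $\mathbb E\eta_x\le CI\tau$ on $[0,\tau]$. By (5), (12), (19) and (21), the integrand in (22) is at least $1-Cr\tau-CI\tau^2$. This is at least $\frac12$ for small $c_0$, so $\mathbb EW_t(x)\ge It/2$. Equation (6) gives $\mathbb EW_t(x)^2\le CIt$. By Cauchy–Schwarz,
$$\mathbb EU_t(x)\ge cIt\qquad(x\in\Lambda(r),\ t\le\tau).\tag{B1}$$

*Two-point function.* Let $u\le t\le\tau$. A birth or death at $y$ at time $a\le u$ changes the conditional means of $W_u(z)$ and $W_t(x)$ by at most $G_{u-a}(z-y)$ and $G_{t-a}(x-y)$. Such events have mean rate at most $CI\tau$ at each $y$. The covariation of the two martingales gives
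$$\mathbb E[U_u(z)U_t(x)]\le\mathbb E[W_u(z)W_t(x)]\le CI^2\tau^2+CI\tau\int_{t-u}^\tau\bar G(a)\,da.\tag{B2}$$

*Expansion in $\theta$.* We have $Z^\theta\le Z^0$, so $D_xg(Z^\theta)\ge D_xg(Z^0)$. Since $f'\le1$ and $D_xg\le1$,
$$f(s_x(Z^\theta))D_xg(Z^\theta)\ge f(s_x(Z^0))D_xg(Z^0)-s_x(Z^0-Z^\theta).\tag{B3}$$
The integrand of (23) has mean at most $C|n|$. So the times $t\ge c\nu\tau$ contribute at least $\nu|n|\tau/2$ to it. By (B1) and independence, the first term of (B3) contributes at least $c\theta\nu^2|n|I\tau^2$ to $\ell$.

For the second term, Dynkin's formula gives
$$\mathbb E\big[Z^0_t(x)-Z^\theta_t(x)\mid W\big]\le\theta\int_0^t\sum_zU_u(z)\,\mathbb Es_z(Z^0_u)\,G_{t-u}(x-z)\,du.$$
We have $\sum_z\mathbb Es_z(Z_u^0)\le C|n|$ and $\sum_x(w\star G_{t-u})(x)\le C$. By (B2) and (20), the second term costs at most
$$C\theta^2|n|\tau\Big(I^2\tau^3+I\tau\int_0^\tau a\,\bar G(a)\,da\Big)\le C\theta^2|n|I\tau^2J(1/\tau).$$
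Taking $\theta=c'\nu^2/J(1/\tau)$ with $c'$ small proves (24). ∎

## Appendix C: The exponential firing rate

We prove (28) in case 2 of Lemma 6. Work on $\Lambda(r)$, at $\alpha_c$, with birth rates multiplied by $\beta\in[\frac12,1]$.

Define a process $z_t\in[0,1]^{\Lambda(r)}$ as follows. Between events, $\dot z=-\alpha z$. An event occurs at $x$ at rate $\beta s_0z(x)$, and it multiplies each $1-z(y)$ by $e^{-w^r(x-y)/s_0}$. Let $\Psi(n,z)=\prod_y(1-z(y))^{n_y}$. The generators of $X$ and of $z$ both map $\Psi$ to
$$-\alpha\sum_xz(x)\,\partial_{z(x)}\Psi-\beta s_0\sum_xz(x)\big(1-e^{-s_x(n)/s_0}\big)\Psi.$$
Hence $\mathbb E_n\Psi(X_t,z_0)=\mathbb E\Psi(n,z_t)$. Take $z_0=1_{\{0\}}$. Then $\mathbb Ez_t(y)=\mathbb P_{e_y}(X_t(0)\ge1)$.

By (13), the total number $S^*$ of events has mean at most $C/(1-\beta)$, uniformly in $r$. The state $z_t$ is the same function of the past events for every $\beta$, so (15) applies to $S^*$. From now on let $\beta=1$. Each event adds at most $1/s_0$ to $|z|=\sum_yz(y)$. Therefore $Y^*=\int|z_t|dt$ is at most $(1+S^*/s_0)/\alpha$, and
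$$\mathbb P(Y^*>s)\le Cs^{-1/2}.$$

Let $O(n)$ be the number of occupied neurons, and write $V=V(r)$. Duality and translation invariance give $\mathbb E_nO(X_u)\le\mathbb E\min(V,|n||z_u|)$. Thus
$$\int_0^t\mathbb E_nO(X_u)\,du\le\mathbb E\min(Vt,|n|Y^*)\le C\sqrt{Vt|n|}.$$
Apply this with $n=X_t$. By (14), $\mathbb E\sqrt{|X_t|}\le\sqrt{P(t)\mathcal N(t)}\le C/\sqrt t$.

Equation (6) gives $\mathbb E\sum_xX_u(x)^2\le C$, so Cauchy–Schwarz gives $\mathcal N_r(u)^2\le C\,\mathbb EO(X_u)$. We conclude that
$$\int_t^{2t}\mathcal N_r(u)^2\,du\le C\sqrt V.$$
For $t=4C\sqrt V$, some $u\in[t,2t]$ has $\mathcal N_r(u)\le\frac12$. Submultiplicativity then gives $\chi_r\le2\int_0^u\mathcal N_r\le C'\sqrt V$. ∎
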